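# Sharp Rates for Grassmannian Interpolation of Low-Pass Filters on Soft-Thresholded Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuning the threshold of a dot product graph requires a low-pass filter at many threshold values. Savostianov, Schaub and Stamm proposed to interpolate these filters from $N$ exact eigenspaces, called anchors. We determine how accurate this can be, uniformly in the graph size. We consider Laplacians with soft-thresholded weights, scaled by the maximum degree, whose $k$-th spectral gap stays above $1/\kappa$, and all methods whose output lies in the span of the anchors and a base point. For $k\ge2$ and $N\ge\kappa\ge1$, the optimal worst-case Frobenius error of the projector is $\Theta(\sqrt k\,\kappa/N)$ for nodes fixed in advance and $\Theta(\sqrt k\,(\kappa/N)^{3/2})$ for adaptive nodes. The constants are absolute, and a one-pass rule attains the second rate. The exponent $3/2$ is also exact, up to nearly linear subspace dimension, for well-connected bounded-degree communities with linearly many randomly scored cross edges, and for an explicit dot product graph with latent dimension two.

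## I. Introduction

Graph signal processing measures the smoothness of vertex data through the spectrum of a graph Laplacian. A low-pass filter keeps the part of a signal that lies in the span $\mathcal V$ of the first $k$ eigenvectors. If the graph depends on a parameter $t$, each value of $t$ poses a new eigenvalue problem.

Savostianov, Schaub and Stamm [1] reduce this cost by solving the problem at $N$ anchors and interpolating $\mathcal V(t)$ in normal coordinates on the Grassmann manifold [2]. Their error bound, for Chebyshev nodes, assumes an analytic trajectory. Their application to vertex classification falls outside this assumption. There an edge $e$ has a dot product score $s_e$ and the weight $(s_e-t)_+$, so the trajectory can have a corner whenever an edge disappears. They note this non-smoothness and give no error bound for this case.

Other analyses of manifold interpolation transfer Euclidean error bounds to the manifold [3], [4], or obtain high orders for smooth curves [5], [6]. For parametric eigenproblems, exponential decay of Kolmogorov widths [7] and exponential convergence of snapshot methods [8] are known under analyticity. For threshold families, the Davis–Kahan theorem [9] gives Lipschitz continuity and hence an error $O(1/N)$. A scalar convex Lipschitz function, on the other hand, can be interpolated with error $O(1/N^2)$ using free knots [10]. We know of no earlier work that determines the rate for threshold families.

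We show that, under a uniform spectral gap, the best size-independent rate is $N^{-3/2}$, and that nodes fixed in advance cannot improve on $N^{-1}$. Theorems III.1 and IV.1 determine both worst-case errors up to absolute constants, jointly in $N$, the bandwidth $k$ and the gap. The lower bounds cover every method whose output lies in the span of the anchors and a base point, including Rayleigh–Ritz projection onto that span. They hold already for graphs of bounded degree.

We then turn to two natural families: communities whose cross edges are removed by the threshold, and dot product graphs in the plane. Under explicit conditions, a single family of either kind has Kolmogorov width of order $m^{-3/2}$ over a long range of dimensions $m$.

The closest lower bounds come from transport equations, where a moving singularity forces algebraic decay of widths [11]–[13]. From that literature we borrow the use of orthogonal localized directions [11] and of finite differences in time [12]. Placing knots by equidistributing a measure is also classical [10]. The new ingredients are a size-independent bound on the relevant measure, a graph that saturates this bound, and a triangular structure created by the order in which edges disappear.

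### Outline

Section II defines threshold families and their filters. Section III states the interpolation problem and proves the upper bounds. Section IV proves the matching lower bounds. Sections V and VI treat the two applications, and Section VII concludes.

## II. Threshold Graph Filters

### A. Graphs and matrix representations

Let $\mathcal G$ be a simple graph on $n$ vertices with degrees at most $D$, and give each edge $e$ a real score $s_e$. Let $b_e$ be the signed incidence vector of $e$. For an interval $\mathcal I$, put

$$K_e=\frac{b_eb_e^\top}{2D},\qquad K_{\mathcal I}=\sum_{s_e\in\mathcal I}K_e .$$

An unweighted Laplacian has norm at most $2D$, so $0\preceq K_{\mathcal I}\preceq I$.

**Definition 1 (Threshold family).** The threshold family of $\mathcal G$ is

$$L(t)=\sum_e (s_e-t)_+K_e,\qquad t\in[0,1].$$

Let $\lambda_1(t)\le\dots\le\lambda_n(t)$ be its eigenvalues. For $k\ge2$ and $\kappa\ge1$, the class $\mathcal F(k,\kappa)$ consists of all such families, with arbitrary $n$ and $D$, for which $\lambda_{k+1}(t)-\lambda_k(t)\ge1/\kappa$ on $[0,1]$.

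Rescaling does not affect eigenspaces. A threshold interval of length $T$ on which the unscaled Laplacian has gap $g$ corresponds to $\kappa=2DT/g$.

### B. Filters

Let $\mathcal V(t)$ be the span of the first $k$ eigenvectors, $V(t)$ an orthonormal basis of it, and $P(t)=V(t)V(t)^\top$. The low-pass filter with response $\phi$ is $H=\phi(L)P$. Given an approximate basis $\widetilde V$ with projector $\widetilde P$, Algorithm 2 of [1] returns

$$\widetilde H=\widetilde V\phi(\widetilde V^\top L\widetilde V)\widetilde V^\top .$$

We work with the ideal filter $\phi\equiv1$ and return to other responses in Remark IV.1. The spectral, Frobenius and nuclear norms are written $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

## III. Eigenspace Interpolation

### A. Anchor schemes and widths

**Definition 2 (Anchor scheme).** An $N$-anchor scheme chooses at most $N$ nodes $t_i$ and a $k$-dimensional base point $\mathcal V_\bullet$. For each $t$ it returns a $k$-dimensional subspace

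$$\widetilde{\mathcal V}(t)\subset\mathcal V_\bullet+\sum_i\mathcal V(t_i).$$

Its error is $\sup_t\|P(t)-\widetilde P(t)\|_F$. The nodes are *fixed* if they depend only on $N,k,\kappa$, and *adaptive* if they may depend on the family. The base point and the output may always depend on the whole family.

Algorithm 1 of [1] is an anchor scheme. Indeed, the columns of the logarithm of $\mathcal V(t_i)$ lie in $\mathcal V_\bullet+\mathcal V(t_i)$, and the exponential of a tangent vector $\Delta$ lies in $\mathcal V_\bullet+\operatorname{im}\Delta$. Piecewise geodesic interpolation and Rayleigh–Ritz projection onto snapshots are anchor schemes as well.

**Problem 1.** Determine the smallest worst-case errors $\mathrm{Err}^{\rm fix}_N$ and $\mathrm{Err}^{\rm ad}_N$ over $\mathcal F(k,\kappa)$ for $N$-anchor schemes with fixed and adaptive nodes, respectively.

We also use the Kolmogorov width of a family,

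$$d_m=\inf_{\dim W\le m}\ \sup_t\|(I-\Pi_W)P(t)\|_F,$$

where $\Pi_W$ is the orthogonal projector onto $W$. If $\widetilde{\mathcal V}(t)\subset W$, then $(I-\Pi_W)(P-\widetilde P)=(I-\Pi_W)P$. Hence every $N$-anchor scheme has error at least $d_{(N+1)k}$.

### B. Adaptive interpolation

The algorithm below places a new anchor once the edges removed since the previous anchor carry enough low-frequency energy.

> **Algorithm 1.** *Input:* a family in $\mathcal F(k,\kappa)$, the bound $\kappa$, and $\eta\in(0,1/2]$.
>
> 1. Set $a=0$ and compute $V(0)$.
> 2. Let $s^*$ be the smallest score above $a$ such that $\frac1{2D}\sum_{a<s_e\le s^*}\|b_e^\top V(a)\|^2>k\eta$. If there is none, set $s^*=\infty$.
> 3. Set $b=\min\{s^*,\,a+\eta/\kappa,\,1\}$ and compute $V(b)$.
> 4. On $[a,b]$, follow the shortest geodesic from $\mathcal V(a)$ to $\mathcal V(b)$ at constant speed.
> 5. If $b<1$, set $a=b$ and return to step 2.

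Step 4 is the interpolation of [1] with two nodes and base point $\mathcal V(a)$. Every eigenspace computed becomes an anchor. Once the scores are sorted, step 2 costs $O(k)$ operations per edge over the whole run.

### C. Error analysis

Fix a family in $\mathcal F(k,\kappa)$. We use the Davis–Kahan theorem [9] in the following form. If $X,Y$ are symmetric and $\lambda_k(Y)\le\lambda_{k+1}(X)-g$ with $g>0$, then the projectors onto their first $k$ eigenvectors differ by at most $\|X-Y\|/g$ in spectral norm.

For $a\le t$ we have $-(t-a)I\preceq L(t)-L(a)\preceq0$. In particular $\lambda_k(t)\le\lambda_k(a)\le\lambda_{k+1}(a)-1/\kappa$, and therefore

$$\|P(t)-P(a)\|\le\kappa(t-a).\tag{1}$$

#### 1) Error on one interval

**Lemma III.1 (Local error).** Let $\ell=b-a\le1/(2\kappa)$, let $t=a+\theta\ell$ with $\theta\in[0,1]$, and put $\mu=\operatorname{tr}(P(a)K_{(a,b)})$. Both the chord $(1-\theta)P(a)+\theta P(b)$ and the geodesic interpolant lie within

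$$\tfrac12\kappa\ell\sqrt\mu+9\sqrt k\,(\kappa\ell)^2$$

of $P(t)$ in Frobenius norm.

*Proof.* Put $E=L(t)-L(a)$, $Z=P(t)-P(a)$ and $x=\kappa\ell$. By (1), $\|Z\|\le x$ and $\|Z\|_F\le\sqrt{2k}\,x$.

Write matrices in blocks according to $\mathcal V(a)\oplus\mathcal V(a)^\perp$, so that $L(a)=\Lambda_1\oplus\Lambda_2$. The map $\mathcal S(X)=\Lambda_2X-X\Lambda_1$ satisfies $\|\mathcal S^{-1}X\|_F\le\kappa\|X\|_F$. The identities $[L(t),P(t)]=0$ and $P(t)^2=P(t)$ give

$$\mathcal S(Z_{21})=-E_{21}-[E,Z]_{21},\qquad Z_{11}=-(Z^2)_{11},\qquad Z_{22}=(Z^2)_{22}.$$

Let $\mathcal D(E)$ be the symmetric matrix with zero diagonal blocks and lower block $-\mathcal S^{-1}E_{21}$. The map $\mathcal D$ is linear and does not depend on $t$. Each off-diagonal block of $Z-\mathcal D(E)$ has Frobenius norm at most $2\sqrt{2k}\,x^2$. The two diagonal blocks together have Frobenius norm at most $\sqrt{2k}\,x^2$. Thus

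$$\|Z-\mathcal D(E)\|_F\le\sqrt{18k}\,x^2.\tag{2}$$

Next let $F=(1-\theta)L(a)+\theta L(b)-L(t)$. The chord of $(s-\cdot)_+$ equals the function unless $s\in(a,b)$. In that case it exceeds the function by an amount in $[0,\ell/4]$. Hence $0\preceq F\preceq\frac\ell4K_{(a,b)}$. It follows that $F^2\preceq\frac\ell4F\preceq(\frac\ell4)^2K_{(a,b)}$, and so

$$\|FP(a)\|_F\le\tfrac\ell4\sqrt\mu.\tag{3}$$

By (2) at $t$ and at $b$, the error of the chord is at most $\|\mathcal D(F)\|_F+2\sqrt{18k}\,x^2$. By (3), this is at most $\frac{\sqrt2}4x\sqrt\mu+8.5\sqrt k\,x^2$.

Finally, the principal angles between $\mathcal V(a)$ and $\mathcal V(b)$ satisfy $\vartheta_i\le\arcsin x\le\pi x/3$. The geodesic rotates through the angles $\theta\vartheta_i$ in mutually orthogonal planes [2]. The second derivative of its projector in $\theta$ therefore has Frobenius norm $2\sqrt2(\sum_i\vartheta_i^4)^{1/2}$. Its distance from the chord is at most one eighth of this, which is below $0.4\sqrt k\,x^2$. ∎

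#### 2) Total energy of the removed edges

**Lemma III.2 (Energy budget).** For $0\le t_0<\dots<t_r\le1$ and positive semidefinite matrices $X_0,\dots,X_r$,

$$\sum_{j<r}\operatorname{tr}\big(X_jK_{(t_j,t_{j+1}]}\big)\le\operatorname{tr}X_0+\sum_{j<r}\|X_{j+1}-X_j\|_*.$$

For $X_j=P(t_j)$, the right-hand side is at most $3k\kappa$.

*Proof.* Let $Y_j=K_{(t_j,\infty)}$. Summation by parts shows that the left-hand side equals

$$\operatorname{tr}(X_0Y_0)-\operatorname{tr}(X_rY_r)+\sum_{j<r}\operatorname{tr}\big((X_{j+1}-X_j)Y_{j+1}\big).$$

The first claim follows from $0\preceq Y_j\preceq I$. For projectors, the differences have rank at most $2k$, so (1) gives the bound $k+2k\kappa\le3k\kappa$. ∎

**Theorem III.1 (Interpolation error).** On $\mathcal F(k,\kappa)$, Algorithm 1 uses at most $5\kappa/\eta$ anchors and has error at most $7\sqrt k\,\eta^{3/2}$. For every $N\ge1$,

$$\mathrm{Err}^{\rm ad}_N\le80\sqrt k\Big(\frac\kappa N\Big)^{3/2},\qquad \mathrm{Err}^{\rm fix}_N\le8\sqrt k\,\frac\kappa N.$$

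*Proof.* Every step of the algorithm has $\kappa\ell\le\eta$. It also has $\mu\le k\eta$, because $\mu$ counts only the scores in the open interval $(a,b)$. Lemma III.1 bounds the error by $\sqrt k(\frac12\eta^{3/2}+9\eta^2)\le7\sqrt k\,\eta^{3/2}$.

At most $\kappa/\eta$ steps have length $\eta/\kappa$. A step ending at $s^*$ has $\operatorname{tr}(P(a)K_{(a,b]})>k\eta$, so Lemma III.2 allows at most $3\kappa/\eta$ such steps. Counting the last step and the initial anchor, there are at most $4\kappa/\eta+2\le5\kappa/\eta$ anchors. For $N\ge10\kappa$, the choice $\eta=5\kappa/N$ proves the adaptive bound.

For $N\ge2\kappa+1$, use equispaced nodes. Lemma III.1 with $\mu\le k$ gives an error of at most $5\sqrt k\,\kappa/(N-1)\le8\sqrt k\,\kappa/N$.

For the remaining $N$, each claimed bound exceeds the trivial bound $\sqrt{2k}$. ∎

## IV. Lower Bounds

### A. A family with hidden directions

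To saturate Lemma III.2, we make the low-frequency subspace travel through order $\kappa$ different parts of a graph. In each part it acquires new directions that are visible only during short windows.

**Lemma IV.1 (Hidden directions).** Let $D=129$, $\zeta=1/(4D)$ and $k\ge2$, and let $J,M$ be positive integers. In each zone $[j,j+\zeta]$, $0\le j<J$, choose $M$ disjoint windows $\omega=(\tau_\omega-h,\tau_\omega+h)$. There are a scored simple graph with degrees at most $D$ and matrices $U_\omega\in\mathbb R^{n\times(k-1)}$, whose columns are jointly orthonormal, with the following properties. For $t\in[0,J]$, let $P(t)$ be the low-pass projector of $\widehat L(t)=\sum_e(s_e-t)_+b_eb_e^\top$. Then:

1. the $k$-th gap of $\widehat L(t)$ is at least $1/2$;
2. $P(t)U_\omega=0$ whenever $t\notin\omega$;
3. $U_\omega^\top P(\tau_\omega)U_\omega\succeq\sigma^2I$, where $\sigma=h/(70\sqrt M)$.

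*Proof.* We allow double edges at first and remove them at the end.

*Construction.* Put $R=40$. Take a *hub*, which is a path on $n_0$ vertices whose edges have a large score $S$. Attach to it $k-1$ copies of the following graph.

- **Cores.** For each stage $0\le j\le J$, take a path $a_{j,1},\dots,a_{j,M}$ with edges of score $S$.
- **Links.** For $j<J$, join $a_{j,l}$ to $a_{j+1,l}$ with score $j+2$.
- **Twins.** For the $l$-th window of zone $j$, with midpoint $\tau$, add two vertices $p,q$ to stage $j$. Join $p$ to $a_{j,l}$ by two edges with scores $\tau-h$ and $\tau+h$. Join $q$ to $a_{j,l}$ by two edges with score $\tau$.
- **Hub edges.** Join each core vertex of stage $j$ to the hub by $2R$ edges of score $j$ and $R$ edges of score $2J-j$. Do the same for each twin, with $2J-j+1$ in place of $2J-j$. Two paired twins use the same hub vertices with the same scores. Otherwise all hub endpoints are distinct.

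All degrees are at most $3R+8=128$. The total weight from a core vertex of stage $j$ to the hub is

$$2R(j-t)_++R(2J-j-t)=R|t-j|+2R(J-t).$$

For a twin it is larger by $R$. Let $w_p(t)$ and $w_q(t)$ be the total weights from the twins to their core vertex. These agree outside the window, while $w_p(\tau)=h$ and $w_q(\tau)=0$.

*The limiting matrix.* Let $C(t)$ be the compression of $\widehat L(t)$ to the vectors that are constant on each core and on the hub. It does not depend on $S$. Block inversion shows that

$$(\widehat L(t)+I)^{-1}\to(C(t)+I)^{-1}\oplus0\qquad(S\to\infty),$$

uniformly in $t$. In the basis of normalized indicators, the size of $C(t)$ is independent of $n_0$, and its hub row and column are $O(n_0^{-1/2})$. As $n_0\to\infty$, it therefore converges uniformly to

$$0\ \oplus\ \bigoplus_{c=1}^{k-1}\big(2R(J-t)I+A(t)\big).\tag{4}$$

To describe $A(t)$, let $x_i$ be the coordinate of core $i$, and let $y_v$ be the coordinate of a twin $v$ in stage $i(v)$. The quadratic form of $A(t)$ is

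$$\begin{aligned}&\sum_iR|t-i|\,x_i^2+\sum_v\big(R|t-i(v)|+R\big)y_v^2\\&\quad+\sum_{i<J}(i+2-t)_+(x_i-x_{i+1})^2+\sum_vw_v(t)\Big(y_v-\frac{x_{i(v)}}{\sqrt M}\Big)^2.\end{aligned}$$

We call the coefficients in the first line *potentials*.

*The gap of $A$.* Let $t\in[j,j+1]$ with $j<J$, and put $\nu=R\min\{t-j,\,j+1-t\}$. Let $A_{11}$ be the block on $(x_j,x_{j+1})$ and $A_{22}$ the complementary block.

The links before, between and after these two cores have weights at most $1$, $2$ and $3$, respectively. The twins of stages $j$ and $j+1$ have $w_v\le1$ and $w_v\le3$, respectively. This gives three estimates.

- The diagonal entries of $A_{11}$ are at most $R(t-j)+5$ and $R(j+1-t)+11$. Its off-diagonal entry is at most $-1$. Hence $\lambda_1(A_{11})\le\nu+11$ and $\lambda_2(A_{11})\ge\lambda_1(A_{11})+2$.
- The two rows of $A_{12}$ have disjoint supports and squared norms at most $3$ and $27$. Hence $\|A_{12}\|^2\le27$.
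- All other potentials are at least $\nu+40$. Hence $A_{22}\succeq(\nu+40)I$.

The second estimate implies $A\succeq(A_{11}-I)\oplus(A_{22}-27I)$. Since $\lambda_1(A)\le\lambda_1(A_{11})\le\nu+11$, we obtain

$$\lambda_2(A)\ge\min\{\lambda_1(A_{11})+1,\ \nu+13\}\ge\lambda_1(A)+1.$$

As $A\succeq0$, the $k$-th gap of (4) is at least $1$.

*The eigenvector at a midpoint.* Let $t=\tau$ be the midpoint of a window in zone $j$, with twins $p,q$. Let $(x,y)$ be a unit eigenvector for $\lambda=\lambda_1(A(\tau))$. We have $0\le\lambda\le R\zeta+5\le6$. Every potential other than that of core $j$ is at least $39$. Thus $39(1-x_j^2)\le6$, which gives $|x_j|\ge0.9$.

The eigenvalue equations at $q$ and $p$ give

$$y_q=0,\qquad\big(R(\tau-j)+R+h-\lambda\big)y_p=\frac{hx_j}{\sqrt M}.$$

The bracket lies in $[34,41]$. Hence $|y_p-y_q|/\sqrt2\ge h/(65\sqrt M)$.

*Finite parameters.* Let the columns of $U_\omega$ be the vectors $(\mathbf 1_p-\mathbf 1_q)/\sqrt2$ for the twins of $\omega$, one in each copy. The limit (4) satisfies properties 1 and 3 with strict inequalities. Its gap ensures that the low-pass projectors converge along with the eigenvalues. Choose $n_0$ large, and then $S$ large, so that properties 1 and 3 hold and, for all $t$,

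$$\lambda_k(\widehat L(t))\le2R(J-t)+\nu+12.$$

For $t\notin\omega$, the twins have identical weighted neighbourhoods and are not adjacent. So $\mathbf 1_p-\mathbf 1_q$ is an exact eigenvector of $\widehat L(t)$. Its eigenvalue is the weighted degree of $p$, which is at least $2R(J-t)+\nu+40$. This proves property 2.

*Removing double edges.* We use a two-fold lift, whose spectral decomposition is standard [14]. Replace each vertex $v$ by $(v,0)$ and $(v,1)$. Replace each edge $vv'$ by the two edges $(v,i)(v',i)$, except that the second edge of a double edge is replaced by the two edges $(v,i)(v',1-i)$. Keep the scores, and join $(v,0)$ to $(v,1)$ with a score $S'$.

The new graph is simple and has degrees at most $129$. On vectors $(z,z)$, its Laplacian acts as $\widehat L(t)$. On the invariant space of vectors $(z,-z)$, it is at least $2(S'-J)I$. For large $S'$, all three properties therefore transfer through the isometry $z\mapsto(z,z)/\sqrt2$. ∎

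### B. Optimality of both rates

**Theorem IV.1 (Lower bounds).** There is an absolute constant $c>0$ such that, for all $k\ge2$ and $N\ge\kappa\ge1$,

$$\mathrm{Err}^{\rm ad}_N\ge c\sqrt k\Big(\frac\kappa N\Big)^{3/2},\qquad \mathrm{Err}^{\rm fix}_N\ge c\sqrt k\,\frac\kappa N.$$

Both bounds hold already for graphs with degrees at most $129$. Moreover, one such family has $d_{(N+1)k}\ge c\sqrt k(\kappa/N)^{3/2}$.

*Proof.* Take $D$ and $\zeta$ from Lemma IV.1, and put

$$J=\max\{1,\lfloor\kappa/(4D)\rfloor\},\qquad T=\min\{J,\kappa/(4D)\}.$$

Then $\kappa/(8D)\le J\le N$, and all zones lie in $[0,T]$. The family $L(t)=\widehat L(Tt)/(2DT)$ has gap at least $1/(4DT)\ge1/\kappa$, so it belongs to $\mathcal F(k,\kappa)$. We work in the unscaled time variable.

Let $\Omega$ be a set of windows, and let $\mathcal U$ be the span of the columns of $U_\omega$ for $\omega\in\Omega$. Given a subspace $W$, let $Q$ be the projector onto $\mathcal U\cap W^\perp$. Properties 2 and 3 give $\Pi_{\mathcal U}P(\tau_\omega)\Pi_{\mathcal U}\succeq\sigma^2U_\omega U_\omega^\top$. Hence

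$$\sum_{\omega\in\Omega}\|(I-\Pi_W)P(\tau_\omega)\|_F^2\ge\sum_{\omega\in\Omega}\operatorname{tr}\big(QP(\tau_\omega)\big)\ge\sigma^2\operatorname{rank}Q.$$

If $\operatorname{rank}Q\ge\frac12\dim\mathcal U=\frac12|\Omega|(k-1)$, it follows that

$$\sup_t\|(I-\Pi_W)P(t)\|_F\ge\sigma\sqrt{\frac{k-1}2}\ge\frac{h\sqrt k}{140\sqrt M}.\tag{5}$$

*Adaptive nodes.* Take $M=\lceil8N/J\rceil\le9N/J$ and $h=\zeta/(2M)$, and let $\Omega$ contain all windows. Then $\dim\mathcal U\ge8N(k-1)\ge2(N+1)k$. So (5) applies to every $W$ of dimension at most $(N+1)k$, and

$$d_{(N+1)k}\ge\frac{\zeta\sqrt k}{280}\Big(\frac J{9N}\Big)^{3/2}.$$

*Fixed nodes.* The nodes cut the zones into at most $N+J\le2N$ intervals. One of them has length at least $J\zeta/(2N)$. Take $M=4$ and $h=J\zeta/(16N)$, and let $\Omega$ consist of four windows inside that interval. Choose the windows of the other zones arbitrarily.

By property 2, every anchor is orthogonal to $\mathcal U$. If $W$ is the span of the anchors and the base point, then $\operatorname{rank}Q\ge4(k-1)-k\ge2(k-1)$. By (5), the error is at least $\zeta\sqrt k\,J/(4480N)$.

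In both cases, $J\ge\kappa/(8D)$ completes the proof. ∎

Thus, when $\varepsilon/\sqrt k$ is below a small absolute constant, the number of anchors needed to guarantee error $\varepsilon$ is

$$\Theta\big(\kappa\,k^{1/3}\varepsilon^{-2/3}\big)\ \text{ for adaptive nodes},\qquad\Theta\big(\kappa\,k^{1/2}\varepsilon^{-1}\big)\ \text{ for the best fixed nodes}.$$

The second lower bound applies in particular to the Chebyshev scheme of [1], with any base point. We have not optimized the constants.

**Remark IV.1 (Other responses).** Let $\phi$ be Lipschitz on $[0,\|L\|]$. We can write $H=(\phi-\phi(0))(PLP)+\phi(0)P$, and likewise for $\widetilde H$. A scalar Lipschitz function keeps its Lipschitz constant on symmetric matrices in Frobenius norm. For any $W\supset\widetilde{\mathcal V}$, we therefore have

$$\min_{i\le k}|\phi(\lambda_i)|\,\|(I-\Pi_W)P\|_F\le\|H-\widetilde H\|_F\le\big(|\phi(0)|+2\operatorname{Lip}(\phi)\|L\|\big)\|P-\widetilde P\|_F.$$

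The left inequality uses $(I-\Pi_W)\widetilde H=0$. Our bounds transfer to filters with these factors.

## V. Illustrative Application I: Pruning Edges Between Communities

The graphs of Section IV depend on $N$. We now show that the exponent $3/2$ also arises, for many dimensions at once, when the threshold simply removes the edges between communities.

### A. Families with a spread cut

Consider a family in $\mathcal F(k,\kappa)$ whose vertices are partitioned into $k$ nonempty communities. Assume that inner edges have scores in $[1,s_{\max}]$ and cross edges have scores at most $1$. Then

$$L(t)=L_0-tL_1+B(t),$$

where $B(t)$ is the contribution of the cross edges. The community indicators span $\mathcal V(1)$.

**Definition 3 (Spread cut).** Let $\alpha\in(0,1]$, $h>0$ and $t_j=1-jh$. A community $\mathcal C$ is *$(\alpha,h)$-spread* if, for each integer $1\le j\le\alpha/h$, the set

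$$\mathcal X_j=\{x\in\mathcal C:\ B(t_j)_{xx}\ge\alpha h,\ \ B(t_{j-1})_{xx}=0\}$$

has at least $\alpha h|\mathcal C|$ elements.

In words, the vertices of $\mathcal C$ lose their last cross edge at a steady rate near $t=1$.

**Theorem V.1 (Width of a spread cut).** For a family as above, let $m\ge1$ and $h=\alpha^3/(336\kappa^2m)$. If some community is $(\alpha,h)$-spread, then

$$c_1m^{-3/2}\le d_m\le c_2m^{-3/2},$$

where $c_1,c_2>0$ depend only on $k,\kappa,s_{\max},\alpha$.

*Proof.* The interpolant of Theorem III.1 lies in the span of its anchors. Taking $N=\lfloor m/k\rfloor$ gives the upper bound for $m\ge k$, and $d_m\le\sqrt k$ covers the case $m<k$.

For the lower bound, put $r=14m$, so that $rh=\alpha^3/(24\kappa^2)$. Define

$$\chi=\frac{\mathbf 1_{\mathcal C}}{\sqrt{|\mathcal C|}},\qquad v(t)=P(t)\chi,\qquad z(t)=B(t)v(t),\qquad u_j=\frac{\mathbf 1_{\mathcal X_j}}{\sqrt{|\mathcal X_j|}}\quad(1\le j\le r).$$

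The sets $\mathcal X_j$ are disjoint, so the $u_j$ are orthonormal. For $2\le j\le r$, put

$$y_j=z(t_j)-2z(t_{j-1})+z(t_{j-2}).$$

*Step 1: a triangular matrix with large diagonal.* The rows of $B(t)$ indexed by $\mathcal X_i$ vanish for $t\ge t_{i-1}$. Hence $u_i^\top y_j=0$ for $i>j$, and $u_j^\top y_j=u_j^\top z(t_j)$. The spread condition gives

$$u_j^\top B(t_j)\chi\ge\alpha h\sqrt{|\mathcal X_j|/|\mathcal C|}\ge(\alpha h)^{3/2}.$$

To replace $\chi$ by $v(t_j)$, let $\xi_j=v(t_j)-\chi$ and $K_j=K_{(t_j,t_{j-1}]}$. On the rows $\mathcal X_j$, the matrix $B(t_j)$ agrees with the contribution $B_j$ of the cross edges with scores in $(t_j,t_{j-1}]$. Since $0\preceq B_j\preceq hK_j$,

$$|u_j^\top B(t_j)\xi_j|\le\|B_j\xi_j\|\le h\,(\xi_j^\top K_j\xi_j)^{1/2}.$$

By (1) and $v(1)=\chi$, we have $\|\xi_j\|\le\kappa rh$ and $\|\xi_j-\xi_{j-1}\|\le\kappa h$. Lemma III.2, applied to the matrices $\xi_j\xi_j^\top$ on the grid $t_r<\dots<t_0$, yields

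$$\sum_{j=1}^r\xi_j^\top K_j\xi_j\le3(\kappa rh)^2=\alpha^3rh/8.$$

At least $r/2=7m$ of the terms are therefore at most $\alpha^3h/4$. Choose $6m$ of the corresponding indices, all at least $2$. On these indices, the matrix $G=(u_i^\top y_j)$ is triangular, and its diagonal entries are at least $\beta=\frac12(\alpha h)^{3/2}$.

*Step 2: the Frobenius norm of $G$.* With $a=t_j$, write

$$z(t)=B(t)v(a)+B(a)\big(v(t)-v(a)\big)+\big(B(t)-B(a)\big)\big(v(t)-v(a)\big).$$

We bound the second differences of these three terms by (3), Lemma III.1 and (1), respectively. Here $\ell=2h$ and $\|B(a)\|\le1$, and $B$ has the same second differences as $L$. With $\mu_j=\operatorname{tr}(P(t_j)K_{(t_j,t_{j-2})})$, the result is

$$\|y_j\|\le h\sqrt{\mu_j}+\big(2\kappa h\sqrt{\mu_j}+72\sqrt k\,\kappa^2h^2\big)+6\kappa h^2.$$

Lemma III.2, applied to even and odd $j$ separately, gives $\sum_j\mu_j\le6k\kappa$. Hence $\|G\|_F^2\le\sum_j\|y_j\|^2\le c_3h^2$, where $c_3$ depends only on $k$ and $\kappa$.

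*Step 3: a small width makes $G$ nearly low-rank.* Suppose that $\dim W\le m$ and $\|(I-\Pi_W)P(t)\|_F\le\varepsilon$ for all $t$. We have

$$z(t)=L(t)v(t)-(L_0-tL_1)v(t).$$

The first term lies in $\mathcal V(t)$ and has norm at most $s_{\max}$, so it is within $s_{\max}\varepsilon$ of $W$. The second is within $s_{\max}\varepsilon$ of $L_0W+L_1W$. Every $y_j$ is therefore within $8s_{\max}\varepsilon$ of one fixed space of dimension at most $3m$.

By the Eckart–Young theorem, the squares of the smallest $3m$ singular values of $G$ sum to at most $6m(8s_{\max}\varepsilon)^2$. Applying the arithmetic–geometric mean inequality to each half of the singular values gives

$$\beta^{12m}\le(\det G)^2\le\Big(\frac{c_3h^2}{3m}\Big)^{3m}\big(128s_{\max}^2\varepsilon^2\big)^{3m}.$$

Thus $\varepsilon^2\ge3m\beta^4/(128c_3s_{\max}^2h^2)$, which is a positive constant times $m^{-3}$. ∎

### B. Random scores

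**Proposition 1.** Fix a graph with degrees at most $D$, a partition into $k$ communities, and inner scores in $[1,s_{\max}]$. Assume that:

- the communities are well connected, in the sense that $\lambda_{k+1}(L_0-L_1)\ge1+1/\kappa$;
- in some community $\mathcal C$ with $|\mathcal C|\ge2$, at least $\alpha_0|\mathcal C|$ vertices have a cross edge, where $\alpha_0>0$.

Draw the cross scores independently and uniformly from $[0,1]$. With probability at least $1-1/|\mathcal C|$,

$$d_m=\Theta(m^{-3/2})\qquad\text{for all }1\le m\le c|\mathcal C|/\log|\mathcal C|.$$

All constants depend only on $k,\kappa,s_{\max},D,\alpha_0$.

*Proof.* Testing on the indicators gives $\lambda_k(t)\le\|B(t)\|\le1$. Monotonicity gives $\lambda_{k+1}(t)\ge1+1/\kappa$. So the family always belongs to $\mathcal F(k,\kappa)$.

Take $\alpha=\alpha_0/(8D)$. Distinct vertices of $\mathcal C$ have disjoint sets of cross edges, so their largest cross scores are independent. For a vertex with $q\ge1$ cross edges, this largest score has density $qt^{q-1}\ge1/2$ on $[1-\alpha,1]$. It therefore lies in $[t_j+h/2,t_{j-1}]$ with probability at least $h/4$. In that case the vertex belongs to $\mathcal X_j$, since $h/(4D)\ge\alpha h$.

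By Chernoff's bound, $|\mathcal X_j|\ge\alpha_0h|\mathcal C|/8\ge\alpha h|\mathcal C|$ except with probability at most $\exp(-\alpha_0h|\mathcal C|/32)$. Take $h$ as in Theorem V.1. For small $c$, this probability is at most $|\mathcal C|^{-3}$, and there are at most $|\mathcal C|^2$ pairs $(m,j)$ to consider. A union bound and Theorem V.1 complete the proof. ∎

The assumptions hold, for example, for two bounded-degree expanders joined by a perfect matching, with a sufficiently large constant as the inner score.

## VI. Illustrative Application II: Dot Product Graphs

In [1], the scores are the entries of a rank-$d$ approximation of an adjacency matrix. One might hope that a small latent dimension $d$ permits faster convergence. It does not, already for $d=2$.

**Proposition 2.** Let $n=2p\ge4$. For $1\le i\le p$, put

$$f(v_i)=\Big(2,\frac i{2p}\Big),\qquad f(v_{p+i})=(0,2).$$

The family with scores $f(v_i)^\top f(v_j)$ belongs to $\mathcal F(2,2)$. It satisfies $d_m=\Theta(m^{-3/2})$ for all $1\le m\le cn$, with absolute constants.

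*Proof.* Take $\mathcal C=\{v_1,\dots,v_p\}$ and its complement as communities, with $D=2p-1$. The inner scores lie in $[4,17/4]$, and every cross edge at $v_i\in\mathcal C$ has score $i/p$.

Both communities are cliques with weights at least $3$, so $\lambda_3(t)\ge3p/(2D)$. Testing on the indicators gives $\lambda_2(t)\le(p+1)/(2D)$. The gap is therefore at least $1/2$.

For $v_i\in\mathcal C$ we have $B(t)_{ii}\ge(i/p-t)_+/4$. Suppose that $ph\ge2$. For $1\le j\le1/(8h)$, the interval $[t_j+h/2,t_{j-1}]$ contains at least $\lfloor ph/2\rfloor\ge ph/4$ of the points $i/p$. Thus $\mathcal C$ is $(1/8,h)$-spread, and Theorem V.1 applies whenever $m\le cn$. ∎

The Gram matrix of these points is nonnegative and has rank two. If it is taken as a weighted adjacency matrix with loops, the procedure of [1] with $d=2$ returns exactly this family.

**Remark VI.1 (Latent dimension of the extremal graphs).** The graphs of Theorem IV.1 arise from the two-sided weight rule of [1] in dimension $2D+1=259$, whatever $k$, $\kappa$ and $N$ are. This follows from the polynomial embedding familiar from sign-rank bounds [15].

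For each vertex $i$, choose a polynomial $q_i$ of degree less than $D$ with $q_i(j)=s_{ij}$ at every neighbour $j$. For large $\gamma$, the polynomial

$$q_i(x)-\gamma\prod_{j\sim i}(x-j)^2$$

keeps these values and is negative at all other vertices. Let $f(v_i)$ be its coefficient vector, and let $g(v_j)=(1,j,\dots,j^{2D})$. Then $\min\{f(v_i)^\top g(v_j),\,f(v_j)^\top g(v_i)\}$ equals $s_{ij}$ on edges and is negative elsewhere.

## VII. Conclusion

For soft-thresholded Laplacians with a uniform gap, we have determined the size-independent error of anchor schemes up to absolute constants. For $N\ge\kappa$, it is of order $\sqrt k\,\kappa/N$ with fixed nodes and of order $\sqrt k(\kappa/N)^{3/2}$ with adaptive nodes. The worst-case guarantee for the threshold search of [1] can thus be improved by placing anchors according to the energy of the removed edges, and no anchor scheme improves it by more than a further constant factor. The exponent $3/2$ also governs the community and dot product families of Propositions 1 and 2.

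The lower bounds concern outputs in a subspace that does not depend on $t$. They do not cover methods that generate new directions at each query, such as Krylov refinement with $L(t)$. The trade-off between anchors and such refinement remains open, as does the corresponding question for normalized Laplacians.
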